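\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\UI}{ui}
\DeclareMathOperator{\tr}{tr}
\def\wtd{\widetilde}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cR{\mathcal{R}}
\def\mm{\mathrm{m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Sharp Constant for the Coupled Sylvester Equations of the SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variation of singular subspaces is governed by the equations $XA-BY=S$, $YA^{\HH}-B^{\HH}X=T$.
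Suppose that the singular values of $A$ are at distance at least $\delta$ from those of $B$
(zero included if $B$ is not square), the two sets being allowed to interlace.
Li, Truhar, and Zhang proved that $\max\{\|X\|,\|Y\|\}\le(c/\delta)\max\{\|S\|,\|T\|\}$ in every
unitarily invariant norm with $c=\pi$. We show that the best constant valid for all these norms is $1+\pi/4$.
It drops to $\pi/2$, the constant of the Hermitian theory, if no singular value is smaller than $\delta$,
and this threshold cannot be lowered. If $S$ or $T$ vanishes, the best constant is $1$.
These facts follow from sharp bounds on the separate contributions of $S$ and $T$ to $X$ and $Y$.
They yield sharp left and right $\sin\theta$ theorems for interlaced singular values and
a better constant in Stewart's perturbation theorem for the SVD.
\end{abstract}

\section{Introduction}\label{sec:intro}
Both Stewart's perturbation theorem for the SVD \cite[Theorem~6.4]{stew:1973} and Wedin's $\sin\theta$
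theorems \cite{wedi:1972} rest on estimates for the coupled Sylvester equations
\begin{equation}\label{eq:cpld}
XA-BY=S,\qquad YA^{\HH}-B^{\HH}X=T,
\end{equation}
in which $A\in\bbC^{r\times r}$, $B\in\bbC^{s\times t}$, $X,S\in\bbC^{s\times r}$, and $Y,T\in\bbC^{t\times r}$.
Write $\sv(A)$ for the singular values of $A$, and $\sv_{\ext}(B)$ for those of $B$ together with $|s-t|$ zeros.
Our standing assumption is
\begin{equation}\label{eq:gap}
|a-b|\ge\delta>0\quad\mbox{for all $a\in\sv(A)$ and $b\in\sv_{\ext}(B)$}.
\end{equation}
If $\sv(A)$ lies entirely above $\sv_{\ext}(B)$, Wedin's argument bounds the solution in every unitarily
invariant norm $\|\cdot\|_{\UI}$ with constant $1$. For sets that may interlace, as they do when interior
singular values are wanted, Li, Truhar, and Zhang obtained the following result.

\begin{theorem}[{\cite[Lemma~2.3(c)]{litz:2024}}]\label{thm:LTZ}
Under \eqref{eq:gap}, the solution of \eqref{eq:cpld} satisfies
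\begin{align}
\|\diag(X,Y)\|_{\UI}&\le\frac{\pi}{2\delta}\,\|\diag(S,T)\|_{\UI},\label{eq:LTZ-1}\\
\max\{\|X\|_{\UI},\|Y\|_{\UI}\}&\le\frac{\pi}{\delta}\,\max\{\|S\|_{\UI},\|T\|_{\UI}\}.\label{eq:LTZ-2}
\end{align}
\end{theorem}

Inequality \eqref{eq:LTZ-1} is the bound of Bhatia, Davis, and McIntosh \cite{bhdm:1983} for the Hermitian
Sylvester equation, applied to the Hermitian dilations of $A$ and $B$. Its constant $\pi/2$ comes from an extremal
problem in Fourier analysis solved by Sz.-Nagy \cite{szna:1953}, and McEachin \cite{mcea:1992} showed that it
is optimal. Inequality \eqref{eq:LTZ-2} is deduced from \eqref{eq:LTZ-1} at the price of a factor $2$, and its constant
enters squared into the hypothesis of the version of Stewart's theorem in \cite[Theorem~3.1]{litz:2024}.

We ask what the best constant in \eqref{eq:LTZ-2} is and, more precisely, how much each of $S$ and $T$ can
contribute to each of $X$ and $Y$. It is tempting to guess that the factor $2$ is an artifact and the answer
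is again $\pi/2$. The guess is wrong, because singular values, unlike eigenvalues, cannot be shifted away from the origin.
Our main result, Theorem~\ref{thm:main}, says that under \eqref{eq:gap}
\begin{equation}\label{eq:main}
\delta\|X\|_{\UI}\le c_1\|S\|_{\UI}+c_2\|T\|_{\UI},\qquad
\delta\|Y\|_{\UI}\le c_2\|S\|_{\UI}+c_1\|T\|_{\UI},
\end{equation}
where
\begin{equation}\label{eq:c1c2}
(c_1,c_2)=\begin{cases}
(1,\ \pi/4),&\mbox{if $\min\sv_{\ext}(B)<\delta$},\\
(\pi/4,\ 1),&\mbox{if $\min\sv(A)<\delta$},\\
(\pi/4,\ \pi/4),&\mbox{otherwise}.
\end{cases}
\end{equation}
The first two cases exclude each other by \eqref{eq:gap}, and every rectangular $B$ falls under the first.
In each case the bounds are asymptotically attained in the trace norm, for any prescribed norms of $S$ and $T$.
Hence the best constant in \eqref{eq:LTZ-2} is $1+\pi/4\approx1.785$.

Two features of \eqref{eq:main} deserve mention. First, if one right-hand side vanishes, as it does for one-sided projection
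methods, then interlacing costs nothing: the constant is $1$ in every unitarily invariant norm.
Second, the third case of \eqref{eq:c1c2} contains the Hermitian bound with its optimal constant $\pi/2$,
and our proof of the upper bounds uses no Fourier analysis.

Separate bounds for left and right singular subspaces were given by Cai and Zhang \cite{cazh:2018}.
Closest to our approach is the work of Lyu and Wang \cite[Theorem~3.1 and Lemma~3.4]{lywa:2021}, who write the
solution as a sum of two Hadamard products and bound each, in the spectral and Frobenius norms, when one set of singular values
lies above the other. Nakatsukasa \cite{naka:2020} gives residual bounds for projection methods aimed at the largest
singular values. For interlaced sets, combining \cite{bhdm:1983} and \cite{daka:1970} by the triangle inequality
gives \eqref{eq:main} with $c_1=c_2=\pi/4+1/2$; see \eqref{eq:split} below. We know of nothing better in the literature.

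Section~\ref{sec:prelim} reduces the problem to two Hadamard multipliers and prepares a Hilbert space in which to factor them.
Section~\ref{sec:main} proves the bounds and their sharpness. Section~\ref{sec:discuss} treats the Frobenius norm and
the consequences for the theorems of Wedin and Stewart, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation}. The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$, and $\|\cdot\|_{\tr}$.
A unitarily invariant norm is understood to apply to matrices of all sizes, to be unaffected by zero padding, and to agree with
$\|\cdot\|_2$ on matrices of rank one. The column space of $Z$ is $\cR(Z)$. The Hadamard (entrywise) product is $K\circ Z$, and
$\|K\|_{\mm}=\max\{\|K\circ Z\|_2:\|Z\|_2=1\}$. By duality, this maximum is unchanged if $\|\cdot\|_2$ is replaced by
$\|\cdot\|_{\tr}$ in both places.

\section{Preliminaries}\label{sec:prelim}
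This section contains four lemmas. The first two are known; for the first, compare \cite[Theorem~3.1]{lywa:2021}.

\begin{lemma}\label{lm:diag}
Assume \eqref{eq:gap}, let $a_j$ and $b_i$ list $\sv(A)$ and $\sv_{\ext}(B)$, and set
$$
K_1=\left[\frac{a_j}{a_j^2-b_i^2}\right]_{i,j},\qquad K_2=\left[\frac{b_i}{a_j^2-b_i^2}\right]_{i,j}.
$$
Then \eqref{eq:cpld} has a unique solution, and
\begin{equation}\label{eq:hadamard}
X'=K_1\circ S'+K_2\circ T',\qquad Y'=K_2\circ S'+K_1\circ T',
\end{equation}
where $X',Y',S',T'$ arise from $X,Y,S,T$ by zero padding and multiplication by unitary matrices.
If $A=\diag(a_j)$ and $B=\diag(b_i)$, the primes can be dropped.
\end{lemma}

\begin{proof}
If $s>t$, append $s-t$ zero columns to $B$ and as many zero rows to $Y$ and $T$. If $s<t$, append $t-s$ zero rows to $B$, $X$, and $S$.
The equations remain true, and $B$ is now square. Take SVDs $A=U_A\diag(a_j)V_A^{\HH}$ and $B=U_B\diag(b_i)V_B^{\HH}$, and put
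$X'=U_B^{\HH}XU_A$, $Y'=V_B^{\HH}YV_A$, $S'=U_B^{\HH}SV_A$, $T'=V_B^{\HH}TU_A$. Then
$a_jx'_{ij}-b_iy'_{ij}=s'_{ij}$ and $a_jy'_{ij}-b_ix'_{ij}=t'_{ij}$, which is \eqref{eq:hadamard}.
In particular the linear map $(X,Y)\mapsto(S,T)$ is injective, hence bijective.
\end{proof}

The entries of $K_1$ and $K_2$ can be written as
\begin{equation}\label{eq:split}
\frac12\left(\frac1{a_j-b_i}+\frac1{a_j+b_i}\right)\quad\mbox{and}\quad
\frac12\left(\frac1{a_j-b_i}-\frac1{a_j+b_i}\right).
\end{equation}
Estimating the two fractions separately gives the constant $\pi/4+1/2$ mentioned in Section~\ref{sec:intro}.
To do better we keep them together and use the classical factorization criterion (see, e.g., \cite{anhj:1987}).

\begin{lemma}\label{lm:factor}
Let $K=[\langle f_i,g_j\rangle]$, where $f_i$ and $g_j$ are finitely many vectors in a real Hilbert space with
$\|f_i\|\le\mu$ and $\|g_j\|\le1$. Then $\|K\circ Z\|_{\UI}\le\mu\|Z\|_{\UI}$ for all $Z$ and every unitarily invariant norm.
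\end{lemma}

\begin{proof}
We may take $f_i,g_j\in\bbR^d$. The identity $K\circ Z=\diag(f_i)^{\T}(Z\otimes I_d)\diag(g_j)$, with block diagonal outer factors,
settles the spectral norm, and duality settles the trace norm. The Ky Fan $k$-norm of $Z$ is
$\min\{\|Z_1\|_{\tr}+k\|Z_2\|_2:Z=Z_1+Z_2\}$, so the claim holds for all Ky Fan norms. Fan's dominance theorem
\cite[Chapter~IV]{bhat:1997} does the rest.
\end{proof}

By a {\em chain\/} we mean a finite union $\cI$ of compact intervals $[\alpha_k,\beta_k]\subset[0,\infty)$, single points allowed, such that
$\alpha_{k+1}\ge\beta_k+2$. Let $\cH(\cI)$ be the Hilbert space of real functions on $\cI$ that are absolutely continuous with square integrable
derivative on each interval, with squared norm
\begin{subequations}\label{eq:energy}
\begin{align}
\cE_{\cI}(h)&=\sum_k\left(h(\alpha_k)^2+\frac12\int_{\alpha_k}^{\beta_k}(h+h')^2\,dx\right)\label{eq:energy-1}\\
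&=\sum_k\left(h(\beta_k)^2+\frac12\int_{\alpha_k}^{\beta_k}(h-h')^2\,dx\right).\label{eq:energy-2}
\end{align}
\end{subequations}
The two expressions agree because $2hh'=(h^2)'$. For $q\in[\alpha_k,\beta_k]$, let $e_q(x)=e^{-|x-q|}$ on that interval and $e_q=0$ on the others.
By \eqref{eq:energy-1},
\begin{equation}\label{eq:reprod}
\langle h,e_q\rangle=h(\alpha_k)e^{\alpha_k-q}+\int_{\alpha_k}^q(h+h')e^{x-q}\,dx=h(q),\qquad\mbox{and so}\quad\|e_q\|=1.
\end{equation}
This is the familiar reproducing kernel of the Sobolev space $H^1$. Controlling point values by such a norm is an old device,
used for example in Gallagher's proof of the large sieve \cite{gall:1967}.

The next lemma is a rough estimate of $\cE_{\cI}$, for use where there is room to spare.

\begin{lemma}\label{lm:rough}
Let $g>0$ be continuously differentiable on $[x_0,\infty)$ with
$$
\frac1{x-x_0+1}\le-\frac{g'(x)}{g(x)}\le2.
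$$
Then $\cE_{\cI}(g)\le\frac32\,g(x_0)^2$ for every chain $\cI\subset[x_0,\infty)$.
\end{lemma}

\begin{proof}
The function $g$ decreases, $|g+g'|\le g$, and $g(x)\le g(x_0)/(x-x_0+1)$. For $k\ge2$ the gap before $\alpha_k$ has length at least $2$, so
$g(\alpha_k)^2\le\frac12\int_{\beta_{k-1}}^{\alpha_k}g^2\,dx$. Thus \eqref{eq:energy-1} is at most
$g(x_0)^2+\frac12\int_{x_0}^\infty g^2\,dx\le\frac32g(x_0)^2$.
\end{proof}

The sharp estimate will come from Jensen's inequality for
$$
\varphi(\tau)=\frac{2\tau}{e^{2\tau}-1}=\tau\coth\tau-\tau,\qquad\varphi(0)=1.
$$

\begin{lemma}\label{lm:jensen}
Let $\omega$ be a positive measure on $\bbR$ with finite mass $\mu>0$ and first moment $2\lambda\mu$, where $0\le\lambda\le1$.
Then $\int\varphi\,d\omega\ge(1-\lambda)^2\mu$.
\end{lemma}

\begin{proof}
Since $\varphi''(\tau)=2(\tau\coth\tau-1)/\sinh^2\tau\ge0$, we have $\int\varphi\,d\omega\ge\varphi(2\lambda)\mu$.
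The function $(\tau\coth\tau-1)/\tau^2=\sum_{\ell\ge1}2/(\tau^2+\ell^2\pi^2)$ decreases for $\tau>0$ and exceeds $1/4$ at $\tau=2$.
Hence $2\lambda\coth2\lambda\ge1+\lambda^2$, that is, $\varphi(2\lambda)\ge(1-\lambda)^2$.
\end{proof}

\section{Main Result}\label{sec:main}
Up to sign and transposition, both $K_1$ and $K_2$ are tables of values of
$$
h_p(x)=\frac{p}{p^2-x^2},\qquad p\ge0.
$$
In view of \eqref{eq:reprod}, we need to bound the norm of $h_p$ in $\cH(\cI)$. The idea of the next lemma is to bound the
contribution of each interval by an increment of a monotone function, so that the sum over the chain telescopes.

\begin{lemma}\label{lm:energy}
Let $p\ge0$, and let $\cI$ be a chain at distance at least $1$ from $p$.
\begin{enumerate}[{\rm (i)}]
\item If $\cI\subset[1,\infty)$, then $\cE_{\cI}(h_p)\le\pi^2/16$.
\item If $p\ge2$, then $\cE_{\cI}(h_p)\le\pi^2/16+1/(2p^2)$.
\end{enumerate}
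\end{lemma}

\begin{proof}
The case $p=0$ is trivial. If $0<p<2$ and $\cI\subset[1,\infty)$, then $\cI\subset[p+1,\infty)$. Lemma~\ref{lm:rough} applies to $g=-h_p$ with
$x_0=p+1$, because $-g'/g=1/(x-p)+1/(x+p)$. As $g(x_0)=p/(2p+1)<1/2$, it gives $\cE_{\cI}(h_p)\le3/8<\pi^2/16$.

From now on let $p\ge2$ and $h=h_p$. Partial fractions give
\begin{equation}\label{eq:chi}
h(x)^2=\chi(p-x)+\chi(p+x),\qquad\chi(y)=\frac1{4y^2}+\frac1{4py}.
\end{equation}
For $y>0$ we have $\chi(y)=\int_0^\infty e^{-\tau y}w(\tau)\,d\tau$ with $w(\tau)=(\tau+1/p)/4>0$.

{\em Intervals to the left of $p$.} For $0\le x\le p+1$ define
$$
F_-(x)=\int_0^\infty e^{-\tau p}\,\frac{\sinh(\tau(x-1))}{\sinh\tau}\,w(\tau)\,d\tau .
$$
This function is increasing, with $F_-(1)=0$ and $F_-(0)=-\chi(p)=-1/(2p^2)$. For $0\le x\le p-1$,
\begin{equation}\label{eq:F-step}
F_-(x+2)-F_-(x)=\int_0^\infty2e^{-\tau p}\cosh(\tau x)\,w(\tau)\,d\tau=h(x)^2.
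\end{equation}
Fix such an $x$ and consider the measure $d\omega=e^{\tau x-|\tau|p}w(|\tau|)\,d\tau$ on $\bbR$. Its mass is $h(x)^2$, and its first moment is
$(h^2)'(x)=2\lambda h(x)^2$, where
$$
\lambda=\frac{h'(x)}{h(x)}=\frac1{p-x}-\frac1{p+x}\in[0,1].
$$
Since $\varphi(\pm\tau)=\tau e^{\mp\tau}/\sinh\tau$, differentiation under the integral sign gives $2F_-'(x)=\int\varphi\,d\omega$.
By Lemma~\ref{lm:jensen},
$$
2F_-'(x)\ge(1-\lambda)^2h(x)^2=\big(h(x)-h'(x)\big)^2 .
$$
By \eqref{eq:energy-2} and \eqref{eq:F-step}, an interval $[\alpha_k,\beta_k]\subset[0,p-1]$ therefore contributes at most
$$
h(\beta_k)^2+F_-(\beta_k)-F_-(\alpha_k)=F_-(\beta_k+2)-F_-(\alpha_k).
$$
Because $\beta_k+2\le\alpha_{k+1}$ and $F_-$ increases, all intervals to the left of $p$ together contribute at most
$F_-(p+1)+1/(2p^2)$, and at most $F_-(p+1)$ if $\cI\subset[1,\infty)$.

{\em Intervals to the right of $p$.} For $x\ge p+1$ let $g=-h>0$, and define the decreasing positive function
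$$
F_+(x)=\sum_{\ell\ge0}g(x+2\ell)^2,\qquad
\mbox{and put}\quad\lambda(x)=-\frac{g'(x)}{g(x)}=\frac1{x-p}+\frac1{x+p}\le\frac65 .
$$
We claim that
\begin{equation}\label{eq:F+claim}
-2F_+'(x+2)\ge\big(1-\lambda(x)\big)^2g(x)^2=\big(g(x)+g'(x)\big)^2.
\end{equation}
Since $g(x)=\int_0^\infty e^{-\tau x}\sinh(p\tau)\,d\tau$, the convolution theorem gives
$g(x)^2=\int_0^\infty e^{-\tau x}v(\tau)\,d\tau$ with $v\ge0$. The measure $d\omega=e^{-\tau x}v(\tau)\,d\tau$ on $(0,\infty)$ has mass $g(x)^2$ and
first moment $2\lambda(x)g(x)^2$. Summing a geometric series shows that $-2F_+'(x+2)=\int\varphi\,d\omega$.
So Lemma~\ref{lm:jensen} proves \eqref{eq:F+claim} when $\lambda(x)\le1$.
When $1<\lambda(x)\le6/5$, the first term of the series for $F_+'(x+2)$ is enough. Indeed, $x-p\ge1$ and $x+p\ge5$ imply
$\lambda(x+2)\ge\lambda(x)/3>1/3$ and $g(x+2)\ge\frac13\cdot\frac57\,g(x)$, whence
$$
-2F_+'(x+2)\ge4\lambda(x+2)\,g(x+2)^2\ge\frac43\cdot\frac{25}{441}\,g(x)^2>\frac1{25}\,g(x)^2 .
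$$
This proves \eqref{eq:F+claim}. By \eqref{eq:energy-1}, an interval $[\alpha_k,\beta_k]\subset[p+1,\infty)$ contributes at most
$$
g(\alpha_k)^2+F_+(\alpha_k+2)-F_+(\beta_k+2)=F_+(\alpha_k)-F_+(\beta_k+2),
$$
and these contributions add up to at most $F_+(p+1)$.

{\em The total.} Using $1/(2\sinh\tau)=\sum_{\ell\ge0}e^{-(2\ell+1)\tau}$ for $F_-$ and \eqref{eq:chi} for $F_+$, we find
\begin{align*}
F_-(p+1)&=\sum_{\ell\ge0}\big[\chi(2\ell+1)-\chi(2p+2\ell+1)\big],\\
F_+(p+1)&=\sum_{\ell\ge0}\big[\chi(-2\ell-1)+\chi(2p+2\ell+1)\big].
\end{align*}
Their sum is $\frac12\sum_{\ell\ge0}(2\ell+1)^{-2}=\pi^2/16$, whatever the value of $p$. Both claims follow.
\end{proof}

We can now bound the multipliers.

\begin{lemma}\label{lm:mult}
Let $p_i$ and $q_j$ be finitely many nonnegative numbers with $|p_i-q_j|\ge1$ for all $i,j$, and let $K=[\,p_i/(p_i^2-q_j^2)\,]$.
For all $Z$ and every unitarily invariant norm,
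\begin{enumerate}[{\rm (i)}]
\item $\|K\circ Z\|_{\UI}\le(\pi/4)\|Z\|_{\UI}$ if all $q_j\ge1$;
\item $\|K\circ Z\|_{\UI}\le\|Z\|_{\UI}$ in any case.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the $q_j$ into maximal groups that are not separated by any $p_i$, and let $\cI$ be the union of the convex hulls of the groups.
Every $p_i$ is at distance at least $1$ from $\cI$, and some $p_i$ lies between any two consecutive hulls. So $\cI$ is a chain.
By \eqref{eq:reprod}, $K=[\langle h_{p_i},e_{q_j}\rangle]$. Item (i) now follows from Lemmas~\ref{lm:factor} and \ref{lm:energy}(i).

For item (ii) we may assume that some $q_j<1$, which forces $p_i\ge1$ for all $i$. We may therefore add $0$ to the $q_j$ before forming $\cI$.
Then $\cI=J\cup\cI'$, where $J=[0,\beta_1]$ lies to the left of all $p_i$ and $\cI'\subset[2,\infty)$ is a chain, possibly empty.
We modify the factorization so that it is exact at $(p,q)=(1,0)$, where the entry equals $1$.
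In $\cH(J)\oplus\cH(\cI')$ define
$$
f_p=h_p\oplus\sqrt{9/8}\,\big(h_p-h_1/p\big),\qquad
g_q=\begin{cases}e_q\oplus0,&q\in J,\\ h_1(q)\,e_0\oplus\sqrt{8/9}\;e_q,&q\in\cI'.\end{cases}
$$
Since $h_p(0)=1/p$, we have $\langle f_p,g_q\rangle=h_p(q)$ for all $q\in\cI$. Since $|h_1|\le1/3$ on $[2,\infty)$, we have $\|g_q\|\le1$.
By Lemma~\ref{lm:factor} it remains to show, for each $p=p_i$, that
$$
\|f_p\|^2=\cE_J(h_p)+\tfrac98\,\cE_{\cI'}(h_p-h_1/p)\le1 .
$$

{\em Case $p\ge3$.} Lemma~\ref{lm:rough} with $g=-h_1$ and $x_0=2$ gives $\cE_{\cI'}(h_1)\le1/6$.
The inequality $\|u-v\|^2\le\frac76\|u\|^2+7\|v\|^2$ then yields
$$
\|f_p\|^2\le\cE_J(h_p)+\frac{21}{16}\Big(\cE_{\cI'}(h_p)+\frac1{p^2}\Big)
=\frac{21}{16}\Big(\cE_{\cI}(h_p)+\frac1{p^2}\Big)-\frac5{16}\,\cE_J(h_p).
$$
Now use Lemma~\ref{lm:energy}(ii) and $\cE_J(h_p)\ge h_p(0)^2=1/p^2$ to get
$$
\|f_p\|^2\le\frac{21\pi^2}{256}+\frac{53}{32p^2}<0.810+0.185<1 .
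$$

{\em Case $1\le p<3$.} Here $J\subset[0,p-1]\subset[0,2]$ and $\cI'\subset[p+1,\infty)$. Put $u=1/p$.
On $[0,p-1]$ we have $0\le h_p'\le h_p$, and also
$$
h_p(x)-\frac1p=\frac{x^2}{p(p^2-x^2)}\le\frac{2px}{(p^2-x^2)^2}=h_p'(x)
$$
because $x\le2$. Thus $0\le h_p-h_p'\le u$, and \eqref{eq:energy-2} gives
\begin{equation}\label{eq:small-1}
\cE_J(h_p)\le h_p(p-1)^2+\frac{(p-1)u^2}{2}=\frac1{(2-u)^2}+\frac{u(1-u)}2 .
\end{equation}
On $[p+1,\infty)$ consider
$$
g(x)=\frac{h_1(x)}p-h_p(x)=\frac{(p^2-1)\,x^2}{p\,(x^2-p^2)(x^2-1)} .
$$
If $p=1$, then $g=0$. If $p>1$, then $g>0$ and
$$
-\frac{g'(x)}{g(x)}=\frac1{x-p}+\frac1{x+p}+\frac2{x(x^2-1)}\in\Big[\frac1{x-p},\ \frac53\Big],
$$
while
$$
g(p+1)=\frac{(1-u^2)(p+1)^2}{(2p+1)(p+2)}\le\frac{1-u^2}2 .
$$
By Lemma~\ref{lm:rough} and the inequality $(1-u)(1+u)^2\le32/27$,
\begin{equation}\label{eq:small-2}
\tfrac98\,\cE_{\cI'}(g)\le\tfrac{27}{64}(1-u^2)^2\le\tfrac12(1-u).
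\end{equation}
Finally, $(2-u)(1+u)\ge2$ for $0\le u\le1$, so $(2-u)^{-2}\le(1+u)^2/4\le(1+u^2)/2$.
Adding \eqref{eq:small-1} and \eqref{eq:small-2} gives $\|f_p\|^2\le(1+u^2)/2+(1-u^2)/2=1$.
\end{proof}

For lower bounds we use interlaced arithmetic progressions, in the spirit of McEachin's example \cite{mcea:1992}.
Since the position of the origin matters here, we test them against a logarithmic cutoff.
For $\epsilon\le1$ and even $N$ let
$$
K_N^{\pm}(\epsilon)=\left[\frac12\left(\frac1{i-j}\pm\frac1{i+j-2\epsilon}\right)\right]_{i=2,4,\ldots,N;\ \ j=1,3,\ldots,N-1}.
$$
The norms $\|K_N^\pm(\epsilon)\|_{\mm}$ do not decrease with $N$. Denote their limits by $\kappa^\pm(\epsilon)$.

\begin{lemma}\label{lm:lower}
We have $\kappa^\pm(\epsilon)\ge\pi/4$ for all $\epsilon\le1$. Moreover $\kappa^+(\epsilon)>\pi/4$ for $0<\epsilon\le1$, and $\kappa^+(1)\ge1$.
\end{lemma}

\begin{proof}
The last claim holds because the first entry of $K_N^+(1)$ is $1$. Below, $i$ runs over the even and $j$ over the odd positive integers.
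The families $\{\sin i\vartheta\}$ and $\{\cos j\vartheta\}$ are orthogonal bases of $L^2(0,\pi/2)$, so
$$
W_{ij}=\frac4\pi\int_0^{\pi/2}\sin i\vartheta\,\cos j\vartheta\,d\vartheta=\frac4\pi\,\frac{i}{i^2-j^2}
$$
defines an infinite orthogonal matrix $W$. Note that $|W_{ij}|\le4/(\pi|i-j|)$.

Let $L$ be either of $K_N^\pm(\epsilon)$, and write $L_{ij}=\frac\pi4W_{ij}+\Delta_{ij}$, where $\Delta_{ij}$ does not depend on $N$ and is $O(1/(i+j))$.
Put $u_k=\max\{0,1-\log k/\log N\}$ and $m_N=\frac12\sum_{k\ge1}u_k^2$. Finite sections of $W$ are contractions, so
$\sum_{i,j}u_iu_jL_{ij}W_{ij}\le\|L\|_{\mm}\,m_N$. The rows and columns of $W$ are unit vectors, so
$$
\sum_{i,j}u_iu_jW_{ij}^2=m_N-\tfrac12D_N,\qquad D_N=\sum_{i,j}(u_i-u_j)^2W_{ij}^2 .
$$
Therefore
\begin{equation}\label{eq:test}
\Big(\|L\|_{\mm}-\frac\pi4\Big)m_N\ge\sum_{i,j}u_iu_jW_{ij}\Delta_{ij}-\frac\pi8D_N .
\end{equation}
Writing $k=\min\{i,j\}$ and $d=|i-j|$, and using that $\log(1+x)/x$ decreases, we get
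$$
D_N\le\frac{16}{\pi^2\log^2N}\sum_{k<N}\sum_{d\ge1}\frac{\log^2(1+d/k)}{d^2}
\le\frac{16}{\pi^2\log^2N}\sum_{k<N}\frac1k\int_0^\infty\frac{\log^2(1+x)}{x^2}\,dx,
$$
which tends to $0$. The sum in \eqref{eq:test} is $O(\log^2N)$, whereas $m_N\ge\lfloor\sqrt N\rfloor/8$. This proves $\kappa^\pm(\epsilon)\ge\pi/4$.

Now let $L=K_N^+(\epsilon)$ with $0<\epsilon\le1$. Then
$$
\Delta_{ij}=\frac12\int_0^\infty e^{-(i+j)\tau}(e^{2\epsilon\tau}-1)\,d\tau=O\big((i+j)^{-2}\big),
$$
so $\sum_{i,j}|W_{ij}|\Delta_{ij}<\infty$. By dominated convergence and Fubini's theorem, the right side of \eqref{eq:test} tends to
$$
\frac12\int_0^\infty(e^{2\epsilon\tau}-1)\sum_{i,j}W_{ij}e^{-(i+j)\tau}\,d\tau .
$$
This limit is positive, because for $0<\rho<1$ summing two geometric series gives
$$
\sum_{i,j}W_{ij}\rho^{i+j}
=\frac4\pi\int_0^{\pi/2}\frac{\rho^3(1-\rho^2)\sin2\vartheta\,\cos\vartheta}{(1-2\rho^2\cos2\vartheta+\rho^4)^2}\,d\vartheta>0 .
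$$
Hence $\|K_N^+(\epsilon)\|_{\mm}>\pi/4$ for large $N$.
\end{proof}

We are ready for the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:gap}, and let $(c_1,c_2)$ be given by \eqref{eq:c1c2}.
\begin{enumerate}[{\rm (a)}]
\item The solution of \eqref{eq:cpld} satisfies, in every unitarily invariant norm,
$$
\delta\|X\|_{\UI}\le c_1\|S\|_{\UI}+c_2\|T\|_{\UI},\qquad
\delta\|Y\|_{\UI}\le c_2\|S\|_{\UI}+c_1\|T\|_{\UI}.
$$
\item Fix one of the three cases in \eqref{eq:c1c2} and numbers $\xi,\eta\ge0$. Over all systems of all sizes that fall under this case and have
$\|S\|_{\tr}=\xi$ and $\|T\|_{\tr}=\eta$,
$$
\sup\delta\|X\|_{\tr}=c_1\xi+c_2\eta,\qquad\sup\delta\|Y\|_{\tr}=c_2\xi+c_1\eta .
$$
If $\xi\eta=0$, the same is true with the spectral norm in place of the trace norm.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, let $\delta=1$. Apply Lemma~\ref{lm:mult} to $K_1^{\T}$ with $(p,q)=(a,b)$, and to $-K_2$ with $(p,q)=(b,a)$.
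This gives $\|K_1\circ Z\|_{\UI}\le c_1\|Z\|_{\UI}$ and $\|K_2\circ Z\|_{\UI}\le c_2\|Z\|_{\UI}$, and item (a) follows from \eqref{eq:hadamard}.

For item (b), let
$$
A_0=\diag(2,4,\ldots,N)-\epsilon I,\qquad B_0=\diag(1,3,\ldots,N-1)-\epsilon I,\qquad\epsilon\le1 .
$$
By \eqref{eq:split}, the multipliers $K_1$ and $K_2$ of this pair are the transposes of $K_N^+(\epsilon)$ and $K_N^-(\epsilon)$.
For $\ell=1,2$ choose $Z_\ell$ with $\|Z_\ell\|_{\tr}=1$ and $\|K_\ell\circ Z_\ell\|_{\tr}=\|K_\ell\|_{\mm}$. Take
$$
A=\diag(A_0,A_0),\quad B=\diag(B_0,B_0),\quad S=\diag(\xi Z_1,0),\quad T=\diag(0,\eta Z_2).
$$
Then $X=\diag(\xi K_1\circ Z_1,\ \eta K_2\circ Z_2)$, and so
\begin{equation}\label{eq:example}
\lim_{N\to\infty}\|X\|_{\tr}=\kappa^+(\epsilon)\,\xi+\kappa^-(\epsilon)\,\eta .
\end{equation}
By Lemma~\ref{lm:lower}, the choice $\epsilon=1$ settles the first case of \eqref{eq:c1c2} and $\epsilon=0$ the third.
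For the second case take $\epsilon=1$ and interchange $A_0$ and $B_0$, which interchanges $\|K_1\|_{\mm}$ and $\|K_2\|_{\mm}$.
Interchanging $S$ and $T$ interchanges $X$ and $Y$. If $\xi\eta=0$, only one diagonal block of $X$ is nonzero, and we may
choose $Z_\ell$ extremal for the spectral norm instead.
\end{proof}

The theorem answers the question about \eqref{eq:LTZ-2}. For $\theta\ge0$, let $c(\theta)$ be the least number $c$ such that
\begin{equation}\label{eq:max}
\max\{\|X\|_{\UI},\|Y\|_{\UI}\}\le\frac c\delta\,\max\{\|S\|_{\UI},\|T\|_{\UI}\}
\end{equation}
for all unitarily invariant norms and all systems satisfying \eqref{eq:gap} in which every element of $\sv(A)\cup\sv_{\ext}(B)$ is at least $\theta\delta$.

\begin{corollary}\label{cor:const}
We have
$$
c(0)=1+\frac\pi4,\qquad c(\theta)>\frac\pi2\quad\mbox{for $\theta<1$},\qquad c(\theta)=\frac\pi2\quad\mbox{for $\theta\ge1$}.
$$
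Among systems satisfying \eqref{eq:gap} with $S=0$ or $T=0$, the best constant in \eqref{eq:max} is $1$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main}(a). Taking $\xi=\eta=1$ and $\epsilon=1-\theta$ in \eqref{eq:example} gives
$c(\theta)\ge\kappa^+(1-\theta)+\kappa^-(1-\theta)$, and Lemma~\ref{lm:lower} supplies the lower bounds.
In the last claim, equality holds for the scalars $A=1$, $B=0$.
\end{proof}

\section{Discussions}\label{sec:discuss}
We first compare Theorem~\ref{thm:main} with the Hermitian theory. Let $A$ and $B$ be Hermitian with spectra at distance at least $\delta$, and let $XA-BX=S$.
Adding one multiple of the identity to both, we may assume that their eigenvalues are at least $\delta$. Then $(X,X)$ solves \eqref{eq:cpld} with $T=S$, and
the third case of \eqref{eq:c1c2} gives $\delta\|X\|_{\UI}\le(\pi/2)\|S\|_{\UI}$. This is the bound of \cite{bhdm:1983} with the constant of \cite{szna:1953}.

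For a particular norm the constant in \eqref{eq:max} may be smaller than $1+\pi/4$. For the trace norm it is not, by Theorem~\ref{thm:main}(b).
For the spectral norm it is $\pi/2$, by \eqref{eq:LTZ-1} and \cite{mcea:1992}. The Frobenius norm is elementary.

\begin{theorem}\label{thm:frob}
Under \eqref{eq:gap}, the best constant in \eqref{eq:max} for the Frobenius norm is $\sqrt{3/2}$.
\end{theorem}

\begin{proof}
Let $\delta=1$. One of the two sets of singular values lies in $[1,\infty)$. By the symmetry between $K_1$ and $K_2$, we may assume that it is $\sv(A)$.
Let $k_1$ and $k_2$ be the moduli of corresponding entries of $K_1$ and $K_2$. Then $k_1+k_2=1/|a-b|\le1$.
Also $k_2\le2/3$, since $k_2\le1/2$ if $b<a$ and $k_2\le(a+1)/(2a+1)$ if $b\ge a+1$.
Hence $k_1^2+2k_2^2\le1-k_2(2-3k_2)\le1$. Applying the Cauchy--Schwarz inequality to each entry of \eqref{eq:hadamard}, we obtain
$$
\|X\|_{\F}^2\le\|S\|_{\F}^2+\tfrac12\|T\|_{\F}^2,\qquad\|Y\|_{\F}^2\le\tfrac12\|S\|_{\F}^2+\|T\|_{\F}^2 .
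$$
For $A=1$, $B=\diag(0,2)$, $S=\frac14[\sqrt{15},\,1]^{\T}$, and $T=[0,\,1]^{\T}$, we get $X=\frac14[\sqrt{15},\,-3]^{\T}$, so the constant is attained.
\end{proof}

Thus the value $c=1$ mentioned for this situation in item 5 of \cite[Remark~3.1]{litz:2024} is not valid for general interlaced sets.
The lemmas and theorems of that paper do not use it.

We turn to singular subspaces. Let $G\in\bbC^{m\times n}$ and $1\le r<\min\{m,n\}$, and let $U=[U_1,U_2]$ and $V=[V_1,V_2]$ be unitary with
\begin{equation}\label{eq:G}
U^{\HH}GV=\diag(G_1,G_2),\qquad G_1\in\bbC^{r\times r}.
\end{equation}
As usual, $\Theta(\cdot,\cdot)$ is the diagonal matrix of canonical angles between two subspaces.

\begin{theorem}\label{thm:sin}
Let $G$ satisfy \eqref{eq:G}, let $\wtd U_1\in\bbC^{m\times r}$ and $\wtd V_1\in\bbC^{n\times r}$ have orthonormal columns, and let $\wtd G_1\in\bbC^{r\times r}$. Put
$$
R_1=G\wtd V_1-\wtd U_1\wtd G_1,\qquad R_2=G^{\HH}\wtd U_1-\wtd V_1\wtd G_1^{\HH}.
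$$
Suppose that \eqref{eq:gap} holds for $A=\wtd G_1$ and $B=G_2$, and define $(c_1,c_2)$ by \eqref{eq:c1c2}. Then in every unitarily invariant norm
\begin{align*}
\delta\,\|\sin\Theta(\cR(U_1),\cR(\wtd U_1))\|_{\UI}&\le c_1\|R_1\|_{\UI}+c_2\|R_2\|_{\UI},\\
\delta\,\|\sin\Theta(\cR(V_1),\cR(\wtd V_1))\|_{\UI}&\le c_2\|R_1\|_{\UI}+c_1\|R_2\|_{\UI}.
\end{align*}
In each case of \eqref{eq:c1c2}, none of the coefficients can be decreased if the bounds are to hold for all sizes and all such norms.
\end{theorem}

\begin{proof}
As in \cite{wedi:1972,litz:2024}, the matrices $X=U_2^{\HH}\wtd U_1$ and $Y=V_2^{\HH}\wtd V_1$ solve \eqref{eq:cpld} with $S=-U_2^{\HH}R_1$ and $T=-V_2^{\HH}R_2$.
Their nonzero singular values are the nonzero sines of the angles, so Theorem~\ref{thm:main}(a) gives the bounds.

Conversely, given any instance of \eqref{eq:cpld}, take $G=\diag(A,B)$, $\wtd G_1=A$, and
$$
\wtd U_1=\begin{bmatrix}I\\ \tau X\end{bmatrix}(I+\tau^2X^{\HH}X)^{-1/2},\qquad
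\wtd V_1=\begin{bmatrix}I\\ \tau Y\end{bmatrix}(I+\tau^2Y^{\HH}Y)^{-1/2}.
$$
As $\tau\to0^+$, the norms of the two sine matrices and of $R_1,R_2$ equal $\tau$ times those of $X,Y,S,T$, up to $O(\tau^2)$.
Sharpness follows from Theorem~\ref{thm:main}(b).
\end{proof}

A common way to approximate singular triplets is to start from $\wtd V_1$ and compute a QR factorization $G\wtd V_1=\wtd U_1\wtd G_1$.
Then $R_1=0$, and Theorem~\ref{thm:sin} bounds both sine matrices by $\|R_2\|_{\UI}/\delta$, however the singular values interlace.
If $m\ne n$, it bounds the left one by $(\pi/4)\|R_2\|_{\UI}/\delta$. For a general norm, \cite[Theorem~4.1]{litz:2024} gives
$(\pi/2)\|R_2\|_{\UI}/\delta$ for each.

Finally we put the sharp constant into Stewart's theorem. The argument is that of \cite{stew:1973,litz:2024}, and only the linear estimate is new.
Let $E\in\bbC^{m\times n}$, set $E_{ij}=U_i^{\HH}EV_j$, and write
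$$
A=G_1+E_{11},\quad B=G_2+E_{22},\quad
\varepsilon=\max\{\|E_{12}\|_2,\|E_{21}\|_2\},\quad\gamma=\max\{\|E_{12}\|_{\UI},\|E_{21}\|_{\UI}\}.
$$

\begin{theorem}\label{thm:stewart}
Let $G$ satisfy \eqref{eq:G}, and suppose that
$$
\underline\delta:=\min_{a\in\sv(G_1),\ b\in\sv_{\ext}(G_2)}|a-b|-\|E_{11}\|_2-\|E_{22}\|_2>0 .
$$
Let $c=\pi/2$ if all elements of $\sv(A)\cup\sv_{\ext}(B)$ are at least $\underline\delta$, and $c=1+\pi/4$ otherwise.
If $\kappa:=c^2\varepsilon\gamma/\underline\delta^{\,2}<1/4$, then there are $\Gamma\in\bbC^{(m-r)\times r}$ and $\Omega\in\bbC^{(n-r)\times r}$ with
\begin{equation}\label{eq:stewart}
\max\{\|\Gamma\|_{\UI},\|\Omega\|_{\UI}\}\le\frac{2}{1+\sqrt{1-4\kappa}}\cdot\frac{c\,\gamma}{\underline\delta}
\end{equation}
such that $\cR(U_1+U_2\Gamma)$ and $\cR(V_1+V_2\Omega)$ are a pair of left and right singular subspaces of $G+E$.
\end{theorem}

\begin{proof}
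The matrix $G+E$ maps the second subspace into the first, and $(G+E)^{\HH}$ maps the first into the second, exactly when
\begin{equation}\label{eq:riccati}
\Gamma A-B\Omega=E_{21}-\Gamma E_{12}\Omega,\qquad\Omega A^{\HH}-B^{\HH}\Gamma=E_{12}^{\HH}-\Omega E_{21}^{\HH}\Gamma .
\end{equation}
By Weyl's inequality for singular values, $A$ and $B$ satisfy \eqref{eq:gap} with $\delta=\underline\delta$.
Give pairs the norm $\max\{\|\Gamma\|_{\UI},\|\Omega\|_{\UI}\}$, and let $\Psi(\Gamma,\Omega)$ be the solution of \eqref{eq:cpld} whose right-hand sides are those of \eqref{eq:riccati}.
The right side $\rho$ of \eqref{eq:stewart} satisfies $\rho=c(\gamma+\varepsilon\rho^2)/\underline\delta$.
By Theorem~\ref{thm:main}(a), $\Psi$ maps the closed ball of radius $\rho$ into itself, with Lipschitz constant at most
$2c\varepsilon\rho/\underline\delta\le4\kappa<1$. Its fixed point solves \eqref{eq:riccati}.
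\end{proof}

For interlaced sets and this norm on pairs, \cite[Theorem~3.1]{litz:2024} has $c=\pi$. With $c=1+\pi/4$, the admissible size of
$\varepsilon\gamma$ grows by a factor of about $3.1$, and the bound shrinks by a factor of at least $1.75$.
The first-order constant in \eqref{eq:stewart} cannot be improved for the trace norm. Indeed, for $G=\diag(A,B)$, $E_{11}=0$, $E_{22}=0$,
$E_{21}=\tau S$, and $E_{12}=\tau T^{\HH}$, equations \eqref{eq:riccati} force $(\Gamma,\Omega)=\tau(X,Y)+O(\tau^3)$ for any solution of size $O(\tau)$,
and Theorem~\ref{thm:main}(b) applies.

\section{Concluding Remarks}\label{sec:concl}
When two sets of singular values interlace at distance $\delta$, each right-hand side of \eqref{eq:cpld} enters each unknown with weight at most
$\pi/(4\delta)$, unless some singular value is smaller than $\delta$. In that event one of the two weights can rise, but only to $1/\delta$.
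Theorem~\ref{thm:main} shows that these weights are exact over the class of all unitarily invariant norms.
This accounts for the constant $1+\pi/4$ in general, the constant $\pi/2$ away from the origin, and the constant $1$ when one residual vanishes.

We have not determined $c(\theta)$ for $0<\theta<1$, nor the best constant in \eqref{eq:max} for individual Schatten norms other than the
trace, Frobenius, and spectral norms. We also make no claim that the smallness condition $\kappa<1/4$ in Theorem~\ref{thm:stewart} is optimal.

\begin{thebibliography}{99}

\bibitem{anhj:1987}
T.~Ando, R.~A. Horn, and C.~R. Johnson,
The singular values of a Hadamard product: a basic inequality,
{\em Linear Multilinear Algebra}, 21:345--365, 1987.

\bibitem{bhat:1997}
R.~Bhatia, {\em Matrix Analysis}, Springer, New York, 1997.

\bibitem{bhdm:1983}
R.~Bhatia, C.~Davis, and A.~McIntosh,
Perturbation of spectral subspaces and solution of linear operator equations,
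{\em Linear Algebra Appl.}, 52/53:45--67, 1983.

\bibitem{cazh:2018}
T.~T. Cai and A.~Zhang,
Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics,
{\em Ann. Statist.}, 46:60--89, 2018.

\bibitem{daka:1970}
C.~Davis and W.~M. Kahan,
The rotation of eigenvectors by a perturbation.~III,
{\em SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{gall:1967}
P.~X. Gallagher, The large sieve, {\em Mathematika}, 14:14--20, 1967.

\bibitem{litz:2024}
R.-C. Li, N.~Truhar, and L.-H. Zhang,
On Stewart's perturbation theorem for SVD, arXiv:2406.06901, 2024.

\bibitem{lywa:2021}
H.~Lyu and R.~Wang,
An exact $\sin\Theta$ formula for matrix perturbation analysis and its applications, arXiv:2011.07669, version of July 2021.

\bibitem{mcea:1992}
R.~McEachin, A sharp estimate in an operator inequality,
{\em Proc. Amer. Math. Soc.}, 115:161--165, 1992.

\bibitem{naka:2020}
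Y.~Nakatsukasa,
Sharp error bounds for Ritz vectors and approximate singular vectors,
{\em Math. Comp.}, 89:1843--1866, 2020.

\bibitem{stew:1973}
G.~W. Stewart,
Error and perturbation bounds for subspaces associated with certain eigenvalue problems,
{\em SIAM Rev.}, 15:727--764, 1973.

\bibitem{szna:1953}
B.~Sz.-Nagy, \"Uber die Ungleichung von H.~Bohr, {\em Math. Nachr.}, 9:255--259, 1953.

\bibitem{wedi:1972}
P.-{\AA}. Wedin,
Perturbation bounds in connection with singular value decomposition,
{\em BIT}, 12:99--111, 1972.

\end{thebibliography}

\end{document}
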